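# Noisy Pairwise Comparisons with an Average Margin: The Exact Exponent for Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy-Comparison Random Search (NCRS) reaches an $\varepsilon$-stationary point of a smooth objective of intrinsic dimension $k$ with $O(k/(p^2\varepsilon^2))$ comparisons, provided each answer is correct with probability $\frac12+p$. We ask what happens when only a $\frac12+p$ *fraction* of the answers is guaranteed to be correct. The margin then moves from the prefactor into the exponent. For $p>\frac16$, the comparison complexity is

$$\varepsilon^{-2(1+2p)/(6p-1)},$$

up to an arbitrarily small error in the exponent. The upper bound is attained by a random search with long memory, at a cost polynomial in $k$ and independent of the ambient dimension. The lower bound holds for all randomized algorithms, already in constant dimension. For $p\le\frac16$, no exponent works for all $k$.

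## 1 Introduction

We seek a point with $\|\nabla f(x)\|\le\varepsilon$ for a smooth nonconvex $f:\mathbb R^d\to\mathbb R$. The only access to $f$ is a judge who, shown two points, names the better one and is sometimes mistaken.

With an exact judge, $O(d/\varepsilon^2)$ comparisons suffice [2, 3]. El Bakkali El Kadi, Bouftini, Zhang and Saadi [1] show that the exponent 2 survives if every answer is correct with probability at least $\frac12+p$. They also replace $d$ by an intrinsic dimension $k$. Later work treats stochastic errors governed by the gap in objective values [4, 5], and exact comparisons under a Lipschitz Hessian [6]. Corrupted comparisons have been studied for strongly concave utilities [7].

The quality of an annotator or a reward model is usually reported as an agreement rate. An agreement rate of 80% does not make each answer right with probability 0.8. A fixed reward model, for example, repeats its mistakes whenever it is asked again. This suggests the question:

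> What rate is possible if the margin $p$ holds only on average over the comparisons made?

For search in a finite set, the analogous game is classical. Any fixed fraction of lies below $1/3$ costs only a constant factor [8, 9]. We show that for stationary points, every positive fraction of lies changes the exponent, and we determine the new exponent. The known lower bounds with exact oracles stop at $\varepsilon^{-2}$ [10, 11, 12].

**Table 1.** Query complexity for smooth nonconvex objectives. Here $\tau_p=(6p-1)_+/(1+2p)$.

| Source | Oracle | Bound |
|---|---|---|
| [2, 3] | exact comparisons | $O(d/\varepsilon^2)$ |
| NCRS [1] | margin $p$ on every pair | $O(k/(p^2\varepsilon^2))$ |
| [11] | exact values and gradients, $d\ge6$ | $\tilde\Omega(\varepsilon^{-2})$ |
| **Theorem 2.6** | average margin $p$ | $O((k/\varepsilon^2)^{1/\tau})$ for every $0<\tau<\tau_p$ |
| **Theorem 3.3** | average margin $p$, $k\ge k_0(p,\tau)$ | $\Omega(\varepsilon^{-2/\tau})$ for every $\tau>\tau_p$ |

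### 1.1 Ridge Objectives and the Stationarity Criterion

We use the function class of [1]. Let $\mathcal F(k,L,\Delta)$ consist of the functions $f(x)=g(Ax)$, with $A\in\mathbb R^{k\times d}$ of rank $k$, whose gradient is $L$-Lipschitz and for which $f(0)-f^\star\le\Delta$. Here $f^\star=\inf f$, and $A$ is unknown.

Let $P$ be the orthogonal projector onto $\mathrm{range}(A^\top)$. Then $f(x+s)=f(x+Ps)$, and $\mathbb E\|Ps\|^2=k$ for $s\sim\mathcal N(0,I_d)$.

Comparisons are unchanged when $f$ is multiplied by a positive constant, so they do not measure gradient norms. Guarantees therefore usually concern a set of visited points [1, 2, 6]. Here an algorithm makes $N$ comparisons and returns a list $\mathcal L$ of at most $N$ points. Its *error* is

$$\mathbb E\min_{x\in\mathcal L}\|\nabla f(x)\|.$$

Our algorithm needs only $O(\log N)$ points in its list. Our lower bound also applies to the averaged gradient norm used in [1].

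### 1.2 Average-Margin Comparison Oracle

On a query $(x,y)$ the oracle returns $R\in\{-1,+1\}$, where $+1$ declares $y$ better. The answer is *wrong* if $R\cdot(f(x)-f(y))<0$.

**Assumption 1.1 (average margin).** For some $p\in(0,\frac12]$, at most $(\frac12-p)N$ of the $N$ answers in any run are wrong. An answer may depend on $f$ and on the whole past, but not on the algorithm's future random draws.

Suppose the uniform margin $p$ of [1] holds conditionally on the past. By the Azuma–Hoeffding inequality, a run then has average margin $p'<p$ except with probability $e^{-2(p-p')^2N}$. So Assumption 1.1 retains the number of errors and drops any control over their location.

### 1.3 Our Contributions

**(1) An algorithm for every $p>\frac16$.** Long-Memory Random Search has error $O(\sqrt{kL\Delta}\,N^{-\tau/2})$ for every $\tau<\tau_p$. In contrast, the exponent of NCRS tends to zero as $k$ grows, for every $p<\frac12$.

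**(2) A matching lower bound.** For $\tau>\tau_p$, every algorithm has error $\Omega(\sqrt{L\Delta}\,N^{-\tau/2})$ once $k$ exceeds a constant. The hard oracle compares points by a fixed smooth proxy for $f$, until its allowance of errors runs out.

The resulting optimal exponents are as follows.

| Agreement rate | 100% | 90% | 80% | 75% | 70% | at most 2/3 |
|---|---|---|---|---|---|---|
| Exponent of $1/\varepsilon$ | 2 | 18/7 | 4 | 6 | 14 | unbounded |

**Ideas from earlier work.** Harmonically distributed lags appear in constructions of depth-robust graphs [13]. Nearly acyclic graphs on which coarse orderings barely beat a random ordering appear in [14, 15]. Our sharp inequality of this type rests on an identity of Boole and Stein–Weiss, in the localized form of [16], which we reprove. The lower bound adapts the digit deletion of Erdős–Graham–Szemerédi and Valiant [17, 18]. It also uses a hidden descent path, as in [10, 11, 19]. We build our own path because we need a nearly constant bound on the gradient.

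## 2 Average-Margin Oracle: Analysis of Long-Memory Random Search

**Why local comparisons fail.** NCRS compares its iterate $\theta^t$ with $\theta^t+\alpha_ts_t$, where $s_t\sim\mathcal N(0,I_d)$, and keeps the declared winner. On a sawtooth, the oracle can be truthful along each long slope and lie on each short cliff.

**Proposition 2.1.** Let $p<\frac12$ and $k\ge2$, and fix step sizes $0<\alpha_t\le\sqrt{\Delta/L}$. There are $f\in\mathcal F(k,L,\Delta)$ and an oracle satisfying Assumption 1.1 such that, with probability at least $\frac14$, the NCRS iterates satisfy

$$\min_{t\le N}\|\nabla f(\theta^t)\|\ge c(p,k)\sqrt{L\Delta}\,N^{-1/(k-1)}.$$

**Long-Memory Random Search.** The remedy is to compare new points with old points of all ages, and with points near the origin. Write $H_n=\sum_{\ell=1}^n1/\ell$, with $H_0=0$. Logarithms are natural.

> **Algorithm 1.** Input: budget $N$, integer $m\ge4$, weight $w\in[0,1]$, step $\alpha>0$.
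>
> Set $j=1$; the archive consists of $\mathcal C_1,\dots,\mathcal C_{j-1}$. Repeat the following *round*, stopping as soon as $N$ comparisons have been made.
>
> 1. Draw *references* $y_1,\dots,y_m$ independently. With probability $w$, a reference is a *restart*, meaning a fresh sample from $\mathcal N(0,\alpha^2I_d)$. Otherwise draw a lag $\ell\in\{1,\dots,N\}$ with probability $1/(\ell H_N)$. Take a uniform point of $\mathcal C_{j-\ell}$ if $\ell<j$, and a restart if $\ell\ge j$.
> 2. Draw independent $s_1,\dots,s_m\sim\mathcal N(0,I_d)$. The *pool* is the family $y_a+t\alpha s_a$, for $a\le m$ and $t=-m,\dots,m$. The points with $t>0$ and those with $t<0$ form the two *arms* of $y_a$. Start an empty table of answers.
> 3. Query every pair in the pool that has no answer in the table. Then apply the first applicable rule.
>    - (i) If three answers form a cycle, erase them.
>    - (ii) Otherwise the table is a linear order. Let $y_a$ be its best reference. If both arms of $y_a$ contain a point declared worse than $y_a$, erase one such answer for each arm.
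>    - (iii) Otherwise a whole arm of $y_a$ is declared better than every reference. *Record* this arm, and erase these $m^2$ answers.
> 4. Repeat step 3 until $m^3$ arms have been recorded, counting repetitions, or rules (i) and (ii) have erased at least $m^6$ answers. In the first case, let $\mathcal C_j$ be the multiset union of the recorded arms and increase $j$.
>
> Return the origin and $\lceil m^3\log N\rceil$ independent uniform samples from all the references drawn.

The algorithm never decides which answers are wrong. It sorts the answers into groups whose agreement with $f$ is low unless some reference is nearly stationary.

**Parameters and levels.** Given $\tau\in(0,1)$ and $0<\varepsilon\le\sqrt{L\Delta}$, set

$$w=\frac{1-\tau}{3-\tau},\qquad \beta=\frac{1+\tau}{3-\tau},\qquad \alpha=\frac{\varepsilon}{2Lkm^7},\qquad \delta=\frac{\alpha\varepsilon}{2m^3},\qquad T=\Big\lceil\frac{m\Delta}{\delta}\Big\rceil.$$

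The *level* of $x$ is $U(x)=\min\{\lfloor(f(x)-f^\star)/\delta\rfloor,T\}$. An answer has *score* $-1$ if it is wrong and $+1$ otherwise. Assumption 1.1 says that the total score is at least $2pN$.

**Types of rounds.** A round is a *hit* if some reference has gradient norm at most $\varepsilon$. It is *unlucky* if one of the following occurs.

- (E1) For some $a$, either $|\langle\nabla f(y_a),s_a\rangle|<m^{-3}\|\nabla f(y_a)\|$ or $\|Ps_a\|^2>km^3$.
- (E2) The empirical distribution function of $f(y_1),\dots,f(y_m)$ differs somewhere by more than $\sqrt{\log m/m}$ from the distribution function of $f(y_1)$ given the past.
- (E3) Two references come from the same archive entry.

A round is *regular* if it runs to completion and is neither a hit nor unlucky.

**Lemma 2.2.** If $H_N\ge m^4$, each round is unlucky with conditional probability at most $5/m^2$. Almost surely, in every regular round:

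- two points of the same arm never share a level below $T$;
- each group erased by rule (i) or (ii) contains a wrong answer.

Thus rules (i) and (ii) yield mean score at most $\frac13\le\beta$. To handle rule (iii), let $q_j$ be the fraction of $\mathcal C_j$ at level $T$. Let $\sigma_{ij}$ be the mean of $\operatorname{sign}(U(y)-U(z))$ over $y\in\mathcal C_i$ and $z\in\mathcal C_j$, with $\operatorname{sign}0=0$. Define

$$b_j=w(1-2q_j)+(1-w)\Big(q_j+\frac1{H_N}\sum_{i<j}\frac{\sigma_{ij}}{j-i}+\frac{H_N-H_{j-1}}{H_N}\Big).$$

**Lemma 2.3.** If a regular round creates $\mathcal C_j$, the $m^5$ answers it erases by rule (iii) have mean score at most $b_j+\zeta_m$, where $\zeta_m=5/m+2\sqrt{\log m/m}$.

The next inequality says that a sequence with few distinct values cannot look decreasing at most scales. Its leading constant determines our exponent.

**Lemma 2.4.** Let $u_1,\dots,u_n$ be real numbers whose empirical distribution has Shannon entropy $\mathrm{Ent}(u)$. Then

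$$\sum_{i<j}\frac{\operatorname{sign}(u_i-u_j)}{j-i}\le n\,(\mathrm{Ent}(u)+1).$$

Suppose a fraction $q$ of the archive is at level $T$ and $T\le N^\tau$. Comparisons with the archive then score at most about $q+(1-q)\tau$, and comparisons with restarts at most about $1-2q$. Our choice of $w$ cancels $q$:

$$w(1-2q)+(1-w)\big(q+(1-q)\tau\big)=\beta.\tag{1}$$

**Proposition 2.5.** If $T\le N^\tau$ and the final archive has $n\ge1$ entries, then

$$\sum_{j\le n}(b_j-\beta)\le\frac{n\,(3+\log(N/n))}{H_N}.$$

Now $\beta<2p$ is equivalent to $\tau<\tau_p$. In that case the oracle can reach its required score only if hits are frequent.

**Theorem 2.6.** Let $\frac16<p\le\frac12$ and $0<\tau<\tau_p$. There are $m$ and $C$, depending only on $p$ and $\tau$, such that the following holds. Let $f\in\mathcal F(k,L,\Delta)$, let $0<\varepsilon\le\sqrt{L\Delta}$, and let

$$N\ge C\,(kL\Delta/\varepsilon^2)^{1/\tau}.$$

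Under Assumption 1.1, the list returned by Algorithm 1 contains an $\varepsilon$-stationary point with probability at least $1-2/N$.

**Remark 2.7.** The list contains the origin, and $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. The error is therefore at most $\varepsilon+2\sqrt{2L\Delta}/N$. Choosing $\varepsilon$ in terms of $N$ gives error $O(\sqrt{kL\Delta}\,N^{-\tau/2})$.

## 3 Average-Margin Oracle: A Matching Lower Bound

**Setting.** Fix an integer $r\ge2$ and an integer $B\ge108r^2$. In this section and Appendix C, implied constants depend only on $r$.

The oracle answers according to a proxy $h$ whose descent path is too long to traverse within the budget. The true objective is a random distortion of $h$ with a much smaller initial gap. To keep the distortion smooth, both the gradient and the curvature of $h$ must be small compared with the path length $B^r$.

**Lemma 3.1 (proxy).** There is a random $C^1$ function $h$ on $\mathbb R^{6r^2+1}$ with

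$$h(0)=0,\qquad h\ge-3rB^r,\qquad \|\nabla h\|=O(B^3),\qquad \operatorname{Lip}(\nabla h)=O(B^6),$$

and the following property. If an algorithm evaluates $h$ at no more than $B^r/2$ adaptively chosen points, then with probability at least $1-4B^{-r}$ all of them satisfy $\|\nabla h\|\ge\nu:=1/(100rB^3)$.

The distortion $\Psi$ acts on the depth $s=-h$. It preserves the order of each pair of depths with good probability. A second function $\Lambda$ marks the places where $\Psi$ turns around.

**Lemma 3.2 (distortion).** Let $\tau'\in(0,1)$ with $\tau'r$ an integer. There are random $C^2$ functions $\Psi,\Lambda$ on $(-\infty,3rB^r]$ such that:

- (a) $\Psi(0)=\Lambda(0)=0$ and $\sup\Psi=O(B^{\tau'r+1})$. Moreover $|\Psi'|,|\Psi''|=O(B^2)$ and $|\Lambda|,|\Lambda'|,|\Lambda''|=O(1)$.
- (b) At every $s$, either $\Psi'(s)\ge1$ or $\Lambda(s)\ge1$.
- (c) For every fixed $s\le s'$,
$$\Pr\big[\Lambda(s)=\Lambda(s')=0\text{ and }\Psi(s)\le\Psi(s')\big]\ge\frac2{3-\tau'}-\frac1r.$$

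An agreement rate of $2/(3-\tau')$ is a mean score of $(1+\tau')/(3-\tau')$. This is the quantity in (1), which is why the two bounds meet.

**Theorem 3.3.** Let $0<p\le\frac12$ and $\tau>\tau_p$. There are $k_0$ and $c>0$, depending only on $p$ and $\tau$, such that the following holds for all $d\ge k\ge k_0$ and $N\ge1$. For every randomized algorithm, there are $f\in\mathcal F(k,L,\Delta)$ and an oracle satisfying Assumption 1.1 for which, with probability at least $c$, every queried or returned point satisfies

$$\|\nabla f(x)\|\ge c\sqrt{L\Delta}\,N^{-\tau/2}.$$

**Remark 3.4.** Consider the set of $\tau\ge0$ for which error $O_k(\sqrt{L\Delta}\,N^{-\tau/2})$ is achievable for every $k$. By Theorems 2.6 and 3.3, its supremum is exactly $\tau_p$. Allowing an arbitrary dependence on $k$ in the prefactor does not improve the exponent.

## 4 Limitations and Conclusion

**Limitations.** The bounds match in the exponent of $N$. They do not settle the endpoint $\tau=\tau_p$ or the best dependence on $k$. The algorithm returns a short list rather than one point, and its constants are far too large for practical use. The probability $c$ in Theorem 3.3 suffices for the expected error, but it shrinks as $\tau\downarrow\tau_p$.

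**Conclusion.** The $\varepsilon^{-2}$ rate of NCRS depends on the margin holding for each pair. If only the overall agreement rate is guaranteed, the optimal exponent is $2(1+2p)/(6p-1)$. It exceeds 2 for every $p<\frac12$ and diverges as the agreement rate falls to two thirds.

## Appendix A. Preliminary: The Harmonic Inequality

**Proof of Lemma 2.4.**

*Step 1: the distribution of a Hilbert transform.* Let $E$ be a finite union of bounded intervals $(a_i,b_i)$ with disjoint closures. Put

$$\phi_E(x)=\mathrm{p.v.}\!\int_E\frac{dy}{y-x}=\sum_i\log\frac{|x-b_i|}{|x-a_i|}.$$

On each $(a_i,b_i)$, this function runs continuously from $+\infty$ to $-\infty$. For $x\in E$, the equation $\phi_E(x)=t$ is equivalent to

$$\prod_i(x-b_i)+e^t\prod_i(x-a_i)=0.$$

The degree equals the number of intervals, so there is exactly one root $x_i$ in each. By Vieta's formula,

$$|\{x\in E:\phi_E(x)>t\}|=\sum_i(x_i-a_i)=\frac{|E|}{1+e^t}.$$

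The decreasing rearrangement of $\phi_E$ on $E$ is therefore $s\mapsto\log\frac{|E|-s}{s}$. In particular, $\int_E\phi_E=0$.

*Step 2: two sets.* Let $F,G$ be disjoint finite unions of bounded intervals, and let $E=F\cup G$, ignoring endpoints. Since $\phi_G=\phi_E-\phi_F$ and $\int_F\phi_F=0$,

$$\int_F\!\int_G\frac{dy\,dx}{y-x}=\int_F\phi_E\le\int_0^{|F|}\log\frac{|E|-s}{s}\,ds=|E|\log|E|-|F|\log|F|-|G|\log|G|.$$

*Step 3: all values.* Define $u(x)=u_i$ on $(i-1,i)$. Apply Step 2 to $F=\{u=v\}$ and $G=\{u<v\}$, and sum over the values $v$. The right sides telescope to $n\,\mathrm{Ent}(u)$. This gives

$$\sum_{i<j}\omega_{j-i}\operatorname{sign}(u_i-u_j)\le n\,\mathrm{Ent}(u),\qquad \omega_\ell=\int_0^1\!\int_0^1\frac{dx\,dy}{\ell+y-x}.$$

Jensen's inequality gives $\omega_\ell\ge1/\ell$. Also

$$\sum_{\ell\le n}\omega_\ell=\int_0^1\log\frac{n+1-x}{1-x}\,dx\le\log(n+1)+1\le H_n+1.$$

Replacing each $\omega_\ell$ by $1/\ell$ thus changes the sum by at most $n$. ∎

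## Appendix B. Convergence Analysis of Algorithm 1

**Proof of Lemma 2.2.** Condition on the past.

- By the Gaussian density bound and Markov's inequality, (E1) has probability at most $m\cdot2m^{-3}$.
- The empirical distribution function of $m$ independent samples deviates somewhere by more than $t$ with probability at most $2e^{-2mt^2}$ [20]. So (E2) has probability at most $2m^{-2}$.
- Each lag has probability at most $1/H_N$. So (E3) has probability at most $m^2/H_N\le m^{-2}$.

Now consider a regular round. For real $|t|\le m\alpha$,

$$\Big|\frac{d}{dt}f(y_a+ts_a)-\langle\nabla f(y_a),s_a\rangle\Big|\le L|t|\,\|Ps_a\|^2\le\frac{\varepsilon}{2m^3},$$

whereas $|\langle\nabla f(y_a),s_a\rangle|>\varepsilon/m^3$. Hence $f$ is strictly monotone on each of the $m$ segments, and its gradient does not vanish there. Consecutive pool points on a segment differ in value by more than $\delta$. This proves the claim about levels.

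One arm of $y_a$ lies strictly below $y_a$. So one of the two answers erased by rule (ii) is wrong.

For rule (i), it suffices to show that the pool values are distinct. This is already known within a segment. Every point generated in the run equals an earlier point, or the origin, plus a nonzero multiple of a Gaussian vector. Call this vector its *last Gaussian*. Since (E3) does not occur, pool points on different segments have different last Gaussians.

Take any two generated points with different last Gaussians, and condition on everything before the later Gaussian is drawn. One point is then fixed and the other has a density. Each set $\{x:f(x)=c,\ \nabla f(x)\ne0\}$ is Lebesgue-null by the implicit function theorem. There are finitely many pairs, so almost surely no such pair has equal values and nonzero gradients. ∎

**Proof of Lemma 2.3.** The answers in question declare $z$ better than $y$, once for each $z$ in the multiset $\mathcal C_j$ and each reference $y$. Put

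$$\psi(u,v)=\operatorname{sign}(v-u)+\mathbf 1\{u=v=T\}.$$

The score of such an answer is at most $\psi(U(z),U(y))+\mathbf 1\{U(z)=U(y)<T\}$. By Lemma 2.2, the indicator has mean at most $1/m$.

For fixed $u$, the function $\psi(u,\cdot)$ is nondecreasing with values in $[-1,1]$. Since (E2) does not occur, replacing the empirical law of the references by their sampling law changes its mean by at most $2\sqrt{\log m/m}$. This holds for all $u$ simultaneously, so it does not matter that $\mathcal C_j$ depends on the references.

The sampling law has three parts.

- *Restarts, with weight $w$.* Smoothness gives $\mathbb Ef(y)-f^\star\le\Delta+Lk\alpha^2/2\le2\Delta$. So $U(y)=T$ with probability at most $2/m$, and the mean of $\psi$ is at most $1-2q_j+4/m$.
- *The entry $\mathcal C_i$, with weight $(1-w)/((j-i)H_N)$.* The mean of $\psi$ is at most $\sigma_{ij}+q_j$.
- *Lags $\ell\ge j$, with weight $(1-w)(H_N-H_{j-1})/H_N$.* Here we use $\psi\le1$.

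Adding these contributions proves the lemma. ∎

**Proof of Proposition 2.5.** Fix the archive and put $q=\frac1n\sum_jq_j$. Draw one uniform point from each entry, independently, and let $u_1,\dots,u_n$ be their levels. If a fraction $\hat q$ of these equal $T$, then $\mathrm{Ent}(u)\le\log2+(1-\hat q)\log T$. Taking expectations in Lemma 2.4 and using $\log T\le\tau H_N$ gives

$$\sum_{i<j}\frac{\sigma_{ij}}{j-i}\le n\big((1-q)\tau H_N+2\big).$$

Furthermore,

$$\sum_{j\le n}(H_N-H_{j-1})=n(H_N-H_n+1)\le n\big(\log(N/n)+1\big).$$

Substitute both bounds into the definition of $b_j$ and apply (1). ∎

**Proof of Theorem 2.6.** We choose $m$ large first, and then $C$. Since $T=\lceil4m^{11}kL\Delta/\varepsilon^2\rceil$ and $N\ge C$, a large $C$ ensures $T\le N^\tau$ and $H_N\ge m^4$.

The table holds at most $5m^4$ answers. So every round uses at most $m^6+2+m^5+5m^4\le2m^6$ comparisons. Every completed round uses at least $m^5$. Hence there are at most $2N/m^5$ rounds, and the archive has $n\le N/m^5$ entries.

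By Lemma 2.2 and the Azuma–Hoeffding inequality, at most $12N/m^7$ rounds are unlucky, except with probability $e^{-N/m^9}\le1/N$. Assume this bound holds. If $X$ rounds are hits, the number $Z$ of nonregular rounds satisfies

$$Z\le X+12N/m^7+1.$$

Define the *excess* of an answer as its score minus $\beta$. Each excess is at most 1, and the total is at least $(2p-\beta)N$. Split the answers into five classes.

1. Answers in nonregular rounds contribute at most $2m^6Z$.
2. Answers erased by rules (i) and (ii) in regular rounds contribute at most 0, by Lemma 2.2.
3. Answers left in the table after regular rounds contribute at most $5m^4\cdot N/m^5=5N/m$.
4. Answers erased by rule (iii) in regular rounds that create no entry contribute at most $m^5\cdot N/m^6=N/m$.
5. The remaining answers are those covered by Lemma 2.3.

For class 5, note that $b_j-\beta\ge-2$ for every $j$. Extending the sum to the entries created in nonregular rounds therefore bounds its contribution by

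$$m^5\sum_{j\le n}(b_j-\beta)+2m^5Z+\zeta_mN\le\frac{(3+5\log m)N}{H_N}+2m^5Z+\zeta_mN.$$

Here we used Proposition 2.5 and the fact that $x(3+\log(N/x))$ increases on $(0,N]$. Summing the five classes gives

$$2p-\beta\le\frac{3m^6X}{N}+\Big(\frac{42}{m}+\zeta_m\Big)+\Big(\frac{3+5\log m}{H_N}+\frac{3m^6}{N}\Big).$$

Choose $m$ so that the first bracket is at most $(2p-\beta)/4$, and then $C$ so that the second is too. It follows that $X\ge(2p-\beta)N/(6m^6)$.

There are at most $2N/m^4$ references. So a fraction at least $(2p-\beta)/(12m^2)\ge m^{-3}$ of them are $\varepsilon$-stationary. The output misses all of these with probability at most $1/N$. ∎

## Appendix C. Proof of the Lower Bound

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$.

### C.1 Proof of Lemma 3.1

The proxy is a soft minimum of one descending *track* and several ascending *decoys*. Following the track requires a sequence of random keys. A point that misses a key sees only decoys.

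**The tree.** The root has height $r$ and is *branching*. A branching node of height $j$ has $B$ ordered children of height $j-1$. If $j\ge2$, its first $B-1$ children are branching. All other children are leaves.

List the nodes in preorder as $v_0,v_1,\dots,v_M$, where $v_0$ is the root. Then $B^r/2\le M\le2B^r$. The node $v_{i-1}$ is the parent of $v_i$, its previous sibling, or the last child of that sibling. Therefore

$$\operatorname{height}(v_i)\le\operatorname{height}(v_{i-1})+1.\tag{2}$$

Set $t_0=0$ and $t_i=t_{i-1}+2B^{\operatorname{height}(v_i)}$, and write $t_{v_i}=t_i$. *Stage $i$* is the interval $[t_{i-1},t_i]$. If $a$ is a branching node of height $j+1$, the stages of its descendants fill an interval starting at $t_a$ of length at most

$$\sum_{l=0}^jB^{j+1-l}\cdot2B^l\le2rB^{j+1}.\tag{3}$$

**Keys and penalties.** Write $x=(z,y)$, where $z\in\mathbb R$ and $y$ consists of $2r$ blocks in $\mathbb R^{3r}$. There are two blocks for each height $0,\dots,r-1$. A nonroot node uses one of the two blocks of its height, chosen by the parity of its position among its siblings.

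A nonroot node $v$ of height $j$ has an independent *key* $\kappa_v$, uniform in the ball of radius $B^{j+3}$ about the origin. We say $x$ *misses* $v$ if the corresponding block of $x$ is at distance at least $B^{j+2}$ from $\kappa_v$.

Let $\varrho(t)=\int_{-\infty}^t\min\{1,(s-1)_+\}\,ds$, so that $t-\frac32\le\varrho(t)\le t_+$. For a block $y_b$ of height $j$, put $R=2B^{j+3}$. For $c\in[0,1]$ and $\|\kappa\|\le R/2$, define

$$\pi(y_b;\kappa,c)=\varrho\big(\|y_b-c\kappa\|-(1-c)R\big).$$

At $c=0$ this does not depend on $\kappa$. With $\nabla$ denoting the gradient in $y_b$, it has four properties.

- (P1) $0\le\partial_c\pi\le\frac32R\|\nabla\pi\|$.
- (P2) $\langle\nabla\pi,y_b-\kappa\rangle\ge\frac12\|\nabla\pi\|\,\|y_b-\kappa\|$, and $\nabla\pi=0$ at $y_b=\kappa$.
- (P3) If $\|\nabla\pi\|<1$, then $\pi=\frac12\|\nabla\pi\|^2$.
- (P4) If $\|y_b-\kappa\|\ge B^{j+2}$, then $\pi(y_b;\kappa,1)\ge\pi(y_b;\kappa,0)+B^{j+2}-2$.

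Properties (P1) and (P3) follow by differentiation. For (P2), a nonzero gradient points along $y_b-c\kappa$ and requires $\|y_b-c\kappa\|>(1-c)R\ge2\|(1-c)\kappa\|$. Its angle with $y_b-\kappa$ is then at most $30^\circ$. For (P4), if $\|y_b\|\le R$ then $\pi(y_b;\kappa,0)=0$. Otherwise the difference is at least $R/2-3/2$.

Given weights $c$ on nodes that use distinct blocks, their *penalty* is the sum of $\pi$ over all $2r$ blocks, with $c=0$ in unused blocks. Let $\Pi_u$ be the penalty with weight 1 on the nonroot nodes of the path from the root to $u$, including $u$.

**The pieces.** Consider stage $i$, and let $v=v_i$ have height $j$ and parent $a$. Call a node *old* if it lies strictly below $a$ on the path from the root to $v_{i-1}$. Put

$$c_1=\chi\big(B^{-j}(z-t_{i-1})\big),\qquad c_2=\chi\big(B^{-j}(z-t_{i-1})-1\big).$$

The *track* $Q$ equals $-z$ plus the penalty with these weights:

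- $1$ on the nonroot proper ancestors of $v$;
- $c_1$ on $v$;
- $1-c_2$ on the old nodes.

These nodes use distinct blocks. For every $u$ on the path from the root to $v_{i-1}$, endpoints included, there is a *decoy*

$$D_u=z-2t_u+3+\Pi_u+c_2B^{j+2}\,\mathbf 1\{u\text{ is old}\}.$$

We call the last term its *lift*.

For $z\le0$, the only piece is $Q=-z+\Pi_{v_0}$. For $z\ge t_M$, the pieces are

$$Q=-t_M+\int_0^{z-t_M}(2\chi(s)-1)\,ds+\Pi_{v_M}$$

and the unlifted decoys of the proper ancestors of $v_M$.

Let $F(x)$ be the vector of current pieces, of which there are at most $r+2$. Define

$$h(x)=\min_\lambda\Big\{\langle\lambda,F(x)\rangle+\tfrac12(\|\lambda\|^2-1)\Big\},$$

where $\lambda$ ranges over probability vectors. The minimizer is the projection of $-F(x)$ onto the simplex. It is 1-Lipschitz in $F$, and $\nabla h=\sum_l\lambda_l\nabla F_l$. A piece that exceeds another by at least 1 has weight zero and can be deleted.

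**Regularity.** At $z=t_i$, the decoy that appears, if any, equals $Q+3$. Each decoy that disappears exceeds $D_a$ by at least $B^{j+2}-4rB^{j+1}\ge3$, by (3) and (P1). All other pieces continue in a $C^1$ manner. So $h$ is $C^1$.

In a stage of height $j$, the varying weights have derivative at most $2B^{-j}$ in absolute value. They belong to blocks with $R\le2B^{j+3}$. Hence the map $(z,y_b)\mapsto(y_b-c\kappa,(1-c)R)$ has first and second derivatives $O(B^3)$.

The map $(y',\rho)\mapsto\varrho(\|y'\|-\rho)$ has a bounded, $O(1)$-Lipschitz gradient for $\rho\ge0$. The lifts have first and second derivatives $O(B^2)$. So every piece, and therefore $h$, has gradient $O(B^3)$ with Lipschitz constant $O(B^6)$. Also $h(0)=0$ and $h\ge-t_M-2\ge-3rB^r$.

**No small gradient for $z\le t_M$.** Suppose $\|\nabla h(x)\|<\nu$. Let $\lambda$ be the weight of $Q$, and put $G=\sum_b\|\nabla_{y_b}Q\|$.

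In each block, all current pieces can be written with the same key. So (P2) gives $\|\nabla_{y_b}h\|\ge\frac\lambda2\|\nabla_{y_b}Q\|$, and hence $\lambda G\le4r\nu$. By (P1),

$$\lambda\,|\partial_zQ+1|\le6B^3\lambda G\le0.24.$$

Every decoy has $\partial_zD_u\ge1$. Thus $0.01\ge\partial_zh\ge1-2\lambda-0.24$, which gives $\lambda\ge3/8$ and $G\le11r\nu<1$.

By (P3), $Q\le-z+\frac12$. Every current decoy has $z\ge t_u$, so $D_u\ge-z+3$. Therefore $\lambda=1$ and $\partial_zh\le-0.76$, a contradiction.

**Hiding the keys.** For $1\le i\le M$, define $h_i$ as follows. For $z\le t_i$ it equals $h$. For $z>t_i$, delete $Q$ and all decoys $D_{v_l}$ with $l\ge i$ before taking the soft minimum. The root decoy always remains, and $h_i$ depends only on the keys of $v_1,\dots,v_i$.

We claim that if $x$ misses $v_i,\dots,v_M$, then every deleted piece has weight zero. In particular, $h(x)=h_i(x)$.

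First take a deleted decoy $D_u$, where $u$ has height $j$ and parent $a$. Its lift is at least that of $D_a$. By (P4) and (3),

$$D_u-D_a\ge B^{j+2}-2-4rB^{j+1}\ge1.$$

Next take $Q$, with $z>t_i$. Choose $u=v_{l-1}$ in the first half of stage $l$, choose $u=v_l$ in its second half, and choose $u=v_M$ when $z>t_M$. Let $j$ be the height of $u$ and $a$ its parent.

In each case $x$ misses $u$, the path to $u$ has weight 1 in the penalty of $Q$, and $D_a$ is present with zero lift. By (2) and (3), $\min\{z,t_M\}-t_a\le3rB^{j+1}$. Using (P1), (P4), and $\int_0^s(2\chi-1)\ge s-2$, we get

$$Q-D_a\ge B^{j+2}-7-6rB^{j+1}\ge1.$$

This proves the claim.

**Conclusion.** Fix the algorithm's random seed, and answer its $i$th point $x_i$ with $h_i(x_i)$. Then $x_i$ is independent of the keys of $v_i,\dots,v_M$. By comparing volumes, it fails to miss any given one of these nodes with probability at most $B^{-3r}$.

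Outside an event of probability $M^2B^{-3r}\le4B^{-r}$, all these misses occur. By the claim, this run then coincides with the run on $h$. Points with $z\le t_M$ have $\|\nabla h\|\ge\nu$. At points with $z>t_M$ the track has weight zero, so $\partial_zh=1$. ∎

### C.2 Proof of Lemma 3.2

**A discontinuous distortion.** For $\sigma<B^{r+1}$ and $1\le l\le r$, let $n_l(\sigma)=\lfloor\sigma_+/B^l\rfloor$. The *epoch* $e(\sigma)$ is the largest $l$ with $n_l(\sigma)\ge1$, or 0 if there is none. We define two versions of a function $\Psi_0$. Both equal $\sigma$ for $\sigma<B$.

The *shifted* version is $\Psi_0(\sigma)=\sigma-2B^{e(\sigma)+1}$ for $\sigma\ge B$. It preserves order within each epoch.

For the *folded* version, choose a uniform subset $S\subset\{1,\dots,r\}$ of size $\tau'r$. Let $\xi_{l,0}=0$, and let $\xi_{l,n}$ for $n\ge1$ be independent and uniform on $\{1,\dots,r\}$. Starting from $W_1=B$, set

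$$(d_l,\ W_{l+1})=\begin{cases}(n_l\bmod B,\ BW_l),&l\in S,\\(\xi_{l,n_l},\ (r+1)W_l),&l\notin S,\end{cases}\qquad \Psi_0(\sigma)=\sigma-Bn_1+\sum_{l=1}^rd_lW_l.$$

Its values are ordered lexicographically by $(d_r,\dots,d_1,\sigma-Bn_1)$. They are below $W_{r+1}=O(B^{\tau'r+1})$.

Fix $\sigma\le\sigma'$, and let $l$ be the largest index with $n_l(\sigma)\ne n_l(\sigma')$. The folded version preserves their order if there is no such index, or if $l\in S$. It also does so if their epochs differ, because then $d_l(\sigma)=0<d_l(\sigma')$.

In the remaining case, the two digits at position $l$ are independent and uniform. They are strictly in the right order with probability $(1-1/r)/2$. So within an epoch, order is preserved with probability at least $\frac{1+\tau'}2-\frac1{2r}$.

Use the folded version with probability $\gamma=2/(3-\tau')$ and the shifted version otherwise. Across epochs, order is preserved with probability at least $\gamma$. Within an epoch, it is preserved with probability at least

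$$1-\gamma+\gamma\,\frac{1+\tau'}2-\frac1{2r}=\gamma-\frac1{2r}.\tag{4}$$

**Smoothing.** In both versions,

$$\Psi_0(\sigma)=\sigma+\sum_tJ_t\,\mathbf 1\{\sigma\ge t\},$$

where $t$ runs over the positive multiples of $B$ below $B^{r+1}$. The *order* $l(t)$ is the largest $l$ with $B^l\mid t$.

In the folded version, digits above position $l(t)$ do not change at $t$, so $|J_t|\le W_{l(t)+1}\le B^{l(t)+1}$. In the shifted version, jumps occur only at powers of $B$. They are negative, and $|J_t|\le2B^{l(t)+1}$.

Put $\sigma_t=(\sigma-t)/B^{l(t)-1}$ and define

$$\Psi_1(\sigma)=\sigma+\sum_tJ_t\,\chi(\sigma_t),\qquad\Lambda_1(\sigma)=\sum_t\big(\chi(\sigma_t+1)-\chi(\sigma_t-1)\big).$$

Draw $u$ uniformly from $[1,2]$, independently of everything else. Set $\Psi(s)=\Psi_1(us)$ and $\Lambda(s)=\Lambda_1(us)$. These are well defined because $6rB^r<B^{r+1}$.

**Proof of (a).** For each $\sigma$, at most one $t$ of each order has $\sigma_t\in[-1,2]$. This gives the bounds on $\Lambda$ and on all the derivatives.

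In the folded version, $|\Psi_1-\Psi_0|\le rW_{r+1}$. In the shifted version, the transition at $B^l$ ends before $2B^l$. During it, $\Psi_1\le\sigma-2B^l<0$ if $l\ge2$, and $\Psi_1\le2B$ if $l=1$. Elsewhere $\Psi_1=\Psi_0<B$.

**Proof of (b).** If some $\sigma_t\in[0,1]$, then $\Lambda_1\ge1$. Otherwise $\Psi_1=\Psi_0$ and $\Psi_1'=1$.

**Proof of (c).** The windows $[t-B^{l-1},t+2B^{l-1}]$ of order $l$ cannot contain $us$ when $s\le B^l/4$. For larger $s$, at most $s/B^l+2$ of them meet $[s,2s]$. So they contain $us$ with probability at most

$$\frac{(s/B^l+2)\cdot3B^{l-1}}{s}\le\frac{27}{B}.$$

Therefore $\Lambda(s)=\Lambda(s')=0$ except with probability $54r/B\le1/(2r)$. Combine this with the order probabilities in and before (4), applied conditionally on $u$. ∎

### C.3 Proof of Theorem 3.3

**Parameters.** First let $p<\frac12$, and put $\eta=\frac12-p$. Choose a rational $\tau'$ with $\tau_p<\tau'<\min\{\tau,1\}$. Then $2/(3-\tau')>\frac12+p$. Choose $r$ so that $\tau'r$ is an integer and

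$$\eta':=1-\frac2{3-\tau'}+\frac1r<\eta,\qquad \tau'+\frac{15}r\le\tau.$$

Let $B$ be the least integer with $B^r\ge6N$ and $B\ge B_0$, where $B_0$ is a large constant depending on $p$ and $\tau$.

**The objective.** Draw $h$, the pair $(\Psi,\Lambda)$, and uniform phases $\omega_1,\dots,\omega_{2r}\in[0,2\pi)$, all independently. In dimension $k_0=6r^2+2r+1$, define

$$f_0(x,\xi)=-\Psi(-h(x))+\frac1B\,\Lambda(-h(x))\sum_{i=1}^{2r}\sin(\xi_i+\omega_i).$$

By Lemmas 3.1 and 3.2, its smoothness constant and initial gap have deterministic bounds $L_0=O(B^8)$ and $\Delta_0=O(B^{\tau'r+1})$. We work at this scale and rescale at the end.

**The ideal run.** Answer every comparison according to $h$, breaking ties in a fixed way. This run, including its output, is independent of $\Psi$, $\Lambda$ and $\omega$. It involves at most $3N\le B^r/2$ points. By Lemma 3.1, all of them have $\|\nabla h\|\ge\nu$, except with probability $4B^{-r}$.

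At each of these points, one of the two cases of Lemma 3.2(b) applies.

- If $\Psi'\ge1$, then $\nabla_xf_0=(\Psi'+O(1/B))\nabla h$. Its norm is at least $\nu/2$.
- If $\Lambda\ge1$, then $\|\nabla_\xi f_0\|\ge B^{-1}\max_i|\cos(\xi_i+\omega_i)|$. This is at least $B^{-2}\ge\nu/2$, except with probability $B^{-2r}$.

So all points have $\|\nabla f_0\|\ge\nu/2$, except with probability $5B^{-r}$.

Conditionally on the ideal run, Lemma 3.2(c) shows that each answer is wrong for $f_0$ with probability at most $\eta'$. By Markov's inequality, at most $\eta N$ answers are wrong with probability at least $c_0=1-\eta'/\eta>0$.

**The oracle.** The actual oracle answers according to $h$, unless doing so would bring its number of wrong answers above $\eta N$. In that case it answers correctly. It always satisfies Assumption 1.1, and it reproduces the ideal run whenever that run has at most $\eta N$ wrong answers.

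For large $B_0$, all points of the actual run therefore have $\|\nabla f_0\|\ge\nu/2$ with probability at least $c_0/2$. By averaging, this holds for some fixed $h,\Psi,\Lambda,\omega$.

**Rescaling.** Let

$$f(v)=\frac{\Delta}{\Delta_0}\,f_0\Big(v\sqrt{\frac{L\Delta_0}{L_0\Delta}}\Big),$$

extended to $\mathbb R^d$ by ignoring the other coordinates. This deterministic change of scale turns any algorithm for $f$ into one for $f_0$. We have $f\in\mathcal F(k,L,\Delta)$, and the gradient bound becomes

$$\frac\nu2\sqrt{\frac{L\Delta}{L_0\Delta_0}}=\Omega\big(\sqrt{L\Delta}\,B^{-(\tau'r+15)/2}\big)\ge c\sqrt{L\Delta}\,N^{-\tau/2}.$$

For $p=\frac12$, take $f_0=h$ with exact answers. The same rescaling gives $\Omega(\sqrt{L\Delta}\,B^{-(r+12)/2})$. It suffices to choose $r$ with $1+12/r\le\tau$. ∎

## Appendix D. NCRS under an Average Margin

**Proof of Proposition 2.1.** Rescale so that $L=\Delta=1$ and $\alpha_t\le1$. Put $\eta=\frac12-p$ and $K=8/\eta$. Choose smooth $K$-periodic functions $S$ and $\Lambda$ with $S'=1$ on $[1,K]$, $\Lambda=1$ on $[0,1]$, and $\Lambda=0$ on $[2,K-1]$. With $u$ uniform on $[0,K]$ and independent uniform phases $\omega_i$, let

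$$f(z,\xi)=c\,S(z+u)+c^2\Lambda(z+u)\sum_{i=1}^{k-1}\sin(\xi_i+\omega_i).$$

For small $c=c(p,k)$, we have $f\in\mathcal F(k,1,1)$, and $\partial_zf\ge c/2$ wherever $S'=1$.

In the ideal run, declare the point with smaller $z$ better. This run is independent of $u$ and $\omega$. An answer on a pair with coordinates $z,z'$ is right unless the segment between $z+u$ and $z'+u$ meets $[-1,2]+K\mathbb Z$. That has probability at most $(3+|z-z'|)/K$, whose mean over the NCRS step is at most $4/K=\eta/2$. So with probability at least $\frac12$, at most $\eta N$ answers are wrong.

Wherever $S'\ne1$, we have $\Lambda=1$. There $\|\nabla_\xi f\|\ge c^2(4N)^{-1/(k-1)}$, except with probability $1/(4N)$ per iterate. With probability at least $\frac14$, both the error bound and all $N$ gradient bounds hold. Truncating the oracle and averaging as in Appendix C.3 completes the proof. ∎
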